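\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TT}{\mathsf T}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\bigskip}

\title{\bf A three-term high-resolution formula for the functional
quantization of Riemann-Liouville processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the second and third terms in the asymptotics of the minimal
$n$th quantization error of Riemann-Liouville processes in $L^2[0,1]$, for
every index $\rho>0$ and every moment $0<p<\infty$. The relative correction
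to the formula of Luschgy and Pag\`es is
$\rho(\log\log n+C+o(1))/(2\log n)$, with an explicit constant $C$. This
follows from an expansion of the gap between the squared quantization error
and Shannon's distortion-rate function. The expansion holds for Gaussian
vectors in Hilbert space whose covariance eigenvalues vary regularly with
index less than $-1$.
\end{abstract}

\noindent{\em MSC: 60G15, 60E99, 41A46, 94A34.}

\section{Introduction}

To quantize a stochastic process is to replace its path by the nearest member
of a finite list of deterministic functions. The basic question is how the
resulting error decreases as the list grows.

Let $X$ be a centered Gaussian vector in a separable Hilbert space $H$. An
$n$-quantizer is a set $\alpha\subset H$ of at most $n$ points. For
$0<p<\infty$ put
\begin{equation}
e_{n,p}(X):=\inf\Big\{\big(\E\min_{a\in\alpha}\|X-a\|^p\big)^{1/p}:
\alpha\mbox{ is an $n$-quantizer}\Big\}.
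\end{equation}
Write the Karhunen-Lo\`eve expansion as $X=\sum_j\lambda_j^{1/2}Z_ju_j$, with
$\lambda_1\ge\lambda_2\ge\dots>0$, orthonormal $u_j$ and independent standard
normal $Z_j$. Our standing assumption is
\begin{equation}\label{RV}
\lambda_j\sim\varphi(j),\quad\mbox{$\varphi$ decreasing and regularly varying
at infinity with index $-b<-1$.}
\end{equation}
The main example is the Riemann-Liouville process in $H=L^2[0,1]$,
\begin{equation}
X^\rho_t=\int_0^t(t-s)^{\rho-1/2}\,dW_s,\qquad\rho>0,
\end{equation}
where $W$ is a Brownian motion. Here $b=2\rho+1$.

Define the water level $\theta_n$, the number $m_n$ of eigenvalues above it,
and Shannon's distortion $D_n$ at rate $\log n$ by
\begin{equation}\label{water}
\sum_j\log_+\frac{\lambda_j}{\theta_n}=2\log n,\qquad
m_n=\#\{j:\lambda_j>\theta_n\},\qquad D_n=\sum_j\min(\lambda_j,\theta_n).
\end{equation}
Under (\ref{RV}), Karamata's theorem gives $m_n\sim(2/b)\log n$ and
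$D_n\sim\theta_nm_nb/(b-1)$. The first-order behaviour of the error is known.

\begin{Thm}{\rm(\cite{LP04}, \cite{Der}, \cite{LP05})}\label{old}
Under (\ref{RV}), $e_{n,p}(X)^2\sim D_n$ for every $p\in(0,\infty)$. In
particular $e_{n,p}(X^\rho)\sim K_\rho(\log n)^{-\rho}$, where
\[
K_\rho=\pi^{-(\rho+1/2)}(\rho+1/2)^\rho
\Big(\frac{2\rho+1}{2\rho}\Big)^{1/2}\Gamma(\rho+1/2).
\]
\end{Thm}

The formula for $X^\rho$ is Theorem 3 of Luschgy and Pag\`es \cite{LP05}.
Quantizers attaining the first-order asymptotics were studied further in
\cite{LPW} and \cite{LP14}. Second-order terms have been found for the
related metric entropy problem (\cite{AB}, \cite{All}). For the quantization
error we know of no earlier determination of the second term, even for
Brownian motion.

We identify $e_{n,p}(X)^2-D_n$ up to $o(\theta_n)$. This accuracy corresponds
to a factor $1+o(1)$ in the size $n$ of the quantizer, whereas Theorem
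\ref{old} corresponds to a factor $n^{o(1)}$. For $0<k<1$ let
\[
I_i(k)=\int_0^1\frac{x^{ib}\,dx}{1-kx^b(2-x^b)},\qquad i=0,1,2.
\]
By Lemma \ref{kappa} below, the equation
\begin{equation}\label{keq}
(1-I_1(k))^2=I_2(k)\,(I_0(k)-1-k)
\end{equation}
has exactly one root $\kappa_b$ in $(0,1)$. Let $\gamma$ be Euler's constant.

\begin{Thm}\label{main}
Assume (\ref{RV}) and let $p\in(0,\infty)$. Then
\[
e_{n,p}(X)^2=D_n+\theta_n\big(\log m_n+c_{b,p}+o(1)\big)
\quad\mbox{as }n\to\infty,
\]
where
\[
c_{b,p}=\log\frac{\pi b^2}{(b+1)^2}+\kappa_b-\log\kappa_b-2\gamma
+(p-2)\frac{b-1}{2b-1}.
\]
\end{Thm}

For every $\rho>0$ this leads to a three-term expansion of $e_{n,p}(X^\rho)$,
stated as Theorem \ref{RL}.

The logarithmic term has a classical counterpart in block source coding. For
memoryless sources on a finite alphabet, Pilc proved an upper bound of this
form and Zhang, Yang and Wei \cite{ZYW} proved the converse. Wyner obtained
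the upper bound for stationary Gaussian sources. See \cite{KV} for this
history, and \cite{KV}, \cite{TK} for the different criterion of
excess-distortion probability. We borrow from that literature the combination
of random coding, exponential tilting and local limit estimates.

The constant term raises two further difficulties. First, the Gaussian
reproduction law of rate-distortion theory is not the best law for random
codewords. One has to tune the fluctuations of their energy across the
spectrum, and $\kappa_b$ comes from this optimization. Second, volume bounds
ignore the overlap of balls and therefore lose a constant, as in Zador's
finite-dimensional bounds (see \cite{GL}). We account for the overlap by a
one-sided variant of \v Sid\'ak's inequality \cite{Sid}. Hoehner and Kur
\cite{HK} used the symmetric inequality for the same purpose in antipodal
partial coverings of the sphere in $\R^d$ by $e^{o(\sqrt d)}$ caps.
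Barycenters appear as a substitute for symmetry in \cite{SW}, \cite{Mul} and
\cite{Iva}. Our resampling of a small Gaussian component of $X$ is modelled
on invariance arguments for extremal processes (\cite{Lig}, \cite{BL}).

Section 2 applies Theorem \ref{main} to Riemann-Liouville processes. Section
3 prepares the proof of that theorem. Section 4 constructs quantizers which
attain the expansion, and Section 5 proves the lower bound.

\section{Riemann-Liouville processes}

Let $b=2\rho+1$, $\beta=b/2$ and
\begin{equation}\label{J}
J_b:=\frac1{8\pi^2}\iint_{\R^2}\log\frac{1+|x|^b}{1+|y|^b}\;
\log\frac{1+|y|^{-b}}{1+|x|^{-b}}\;\frac{dx\,dy}{(x-y)^2}.
\end{equation}
This integral is finite. Indeed, for $|y|=e^u$, $|x|=e^{u+v}$, $v>0$, the
product of the logarithms lies between $0$ and
$b^2v^2\min(1,e^{b(u+v)},e^{-bu})$, and in each quadrant the measure is at
most $du\,dv/(4\sinh^2(v/2))$.

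\begin{Thm}\label{RL}
For all $\rho,p\in(0,\infty)$, as $n\to\infty$,
\[
e_{n,p}(X^\rho)=\frac{K_\rho}{(\log n)^\rho}
\left(1+\frac\rho2\,\frac{\log\log n+C_{\rho,p}+o(1)}{\log n}\right),
\qquad C_{\rho,p}=c_{b,p}+\log\frac2b-J_b .
\]
\end{Thm}

The covariance operator of $X^\rho$ is $\Gamma(\beta)^2R_\beta R_\beta^*$,
where $R_\beta g(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}g(s)\,ds$. Write
$\lambda_j=\Gamma(\beta)^2\nu_j^{-b}$, so that the $\nu_j^{-\beta}$ are the
singular values of $R_\beta$. The relation $\nu_j\sim\pi j$ of Vu and
Gorenflo \cite{VG}, used in \cite{LP05}, is too coarse for Theorem \ref{RL}.
Chigansky and Kleptsyna \cite{CK} give $\nu_j=\pi(j-1/2)+O(1/j)$ for
$\rho<1/2$. We need all $\rho$, and the constant term depends on the whole
spectrum. The next three auxiliary results supply what is required.

\begin{Lem}\label{weyl}
$\nu_j=\pi j+O(1)$.
\end{Lem}

\begin{pf}
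Fix an integer $k>\beta$. Let $H^k_0$ be the space of functions in the
Sobolev space $H^k[0,1]$ whose derivatives of order less than $k$ vanish at
both ends. Extending $y\in H_0^k$ by zero, we get from Plancherel's theorem
and H\"older's inequality
\begin{equation}\label{interp}
\|R_{k-a}y^{(k)}\|\le\|y\|^{1-a/k}\|y^{(k)}\|^{a/k},\qquad0<a<k.
\end{equation}
Let $\mathcal T_l$ be the space of $1$-periodic trigonometric polynomials of
degree at most $l$. The space $\mathcal T_l\cap H^k_0$ has dimension at least
$2l+1-k$. For $y$ in it, $g=R_{k-\beta}y^{(k)}$ satisfies $R_\beta g=y$ and
$\|g\|\le(2\pi l)^\beta\|y\|$. Hence $\nu_{2l+1-k}\le2\pi l$.

Next let $g$ be orthogonal to $\mathcal T_l$ and to the polynomials of degree
at most $k$. These are at most $2l+1+k$ conditions. Then $y=R_kg$ lies in
$H_0^k$ and has mean zero, so $\|y\|\le(2\pi l)^{-k}\|g\|$ by Fourier series.
Taking $a=k-\beta$ in (\ref{interp}) gives
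$\|R_\beta g\|\le(2\pi l)^{-\beta}\|g\|$. Hence $\nu_{2l+k+2}\ge2\pi l$.
\end{pf}

The proof of the following formula adapts Widom's commutator method for the
strong Szeg\H o theorem \cite{Wid}.

\begin{Pro}\label{det}
As $T\to\infty$,
$\;\sum_j\log(1+(T/\nu_j)^b)=T/\sin(\pi/b)-J_b+o(1)$.
\end{Pro}

\begin{pf}
For $\operatorname{Re}z>0$ put
\[
k(x)=\frac1{2\pi}\int_\R e^{ixy}\log(1+|y|^{-b})\,dy,\quad
L(z)=\int_0^\infty e^{-zx}k(x)\,dx,\quad f_1=e^{-L},\quad f_2=z^{-\beta}f_1.
\]
Then $k(0)=1/\sin(\pi/b)$. The functions $f_1,f_2$ are bounded and outer,
with $|f_1(iy)|^2=(1+|y|^{-b})^{-1}$ and $|f_2(iy)|^2=(1+|y|^b)^{-1}$. Thus
$|f_1|^2+|f_2|^2=1$ on the imaginary axis. Let $\TT(f)$ be the Wiener-Hopf
operator on $L^2(0,\infty)$ with symbol $f$, and set
\[
\mathsf M=\TT(f_1)\TT(\bar f_1)+\TT(f_2)\TT(\bar f_2).
\]

If $f$ is bounded and analytic on $\operatorname{Re}z>1$, multiplication of
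Laplace transforms by $f$ induces a causal operator $f_T$ on $L^2[0,T]$. The
map $f\mapsto f_T$ is a continuous algebra homomorphism. The operator
$R=(z^{-\beta})_T$ is fractional integration on $[0,T]$ and has singular
values $(T/\nu_j)^\beta$. By causality, the compression of $\mathsf M$ to
$L^2[0,T]$ is
\[
\mathsf M_T=e^{-L_T}(I+RR^*)e^{-L_T^*}.
\]
Here $L_T$ is Hilbert-Schmidt. The operator $L_T+L_T^*$ has the continuous
positive definite kernel $k(x-y)$, so it is of trace class with trace
$Tk(0)$. Approximating $L_T$ by finite-dimensional compressions gives
$\det(e^{-L_T^*}e^{-L_T})=e^{-Tk(0)}$. Therefore
\[
\log\det\mathsf M_T=\sum_j\log(1+(T/\nu_j)^b)-T/\sin(\pi/b).
\]
It remains to prove that $I-\mathsf M$ is of trace class, which implies
$\det\mathsf M_T\to\det\mathsf M$, and that $\log\det\mathsf M=-J_b$.

The map $z\mapsto(1-z)/(1+z)$ turns the $\TT(f)$ into Toeplitz operators on
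the disc (see \cite{BS}). For bounded analytic $f,g$ we have
$\TT(\bar g)\TT(f)-\TT(f)\TT(\bar g)=\mathsf H_f\mathsf H_g^*$, where
$\mathsf H_f$ is the Hankel operator. Its squared Hilbert-Schmidt norm is the
Dirichlet integral $\mathcal D(f)=\sum_{l\ge1}l|\hat f(l)|^2$. For real
boundary functions write
\[
[f,g]=\frac1{4\pi^2}\iint\frac{(f(ix)-f(iy))(g(ix)-g(iy))}{(x-y)^2}\,dx\,dy .
\]
By Douglas' formula this equals
$\sum_{l\in\mathbb Z}|l|\hat f(l)\overline{\hat g(l)}$ when $f,g$ are
Lipschitz on the circle. Carleson's formula \cite{Car} states that
$\mathcal D(f)=\frac12[|f|^2,\log|f|^2]$ for outer $f$. In absolute value,
increments of $|f_1|^2$ are bounded by those of $\log|f_2|^2$, and vice versa.
Hence $\mathcal D(f_1),\mathcal D(f_2)\le J_b$, and
$I-\mathsf M=\mathsf H_{f_1}\mathsf H_{f_1}^*+\mathsf H_{f_2}\mathsf H_{f_2}^*$
is of trace class.

For $\delta>0$ let $g_1,g_2$ be outer, positive at $z=1$, with
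$|g_l|^2=(|f_l|^2+\delta)/(1+2\delta)$. These moduli are positive and
Lipschitz on the circle, so $\log g_l$ is bounded and has finite Dirichlet
integral. Since $1/(\bar g_1g_2)=g_1/g_2+\bar g_2/\bar g_1$, we have
\[
\mathsf M^\delta:=\TT(g_1)\TT(\bar g_1)+\TT(g_2)\TT(\bar g_2)
=\TT(g_2)\TT(\bar g_1)^{-1}\TT(g_2)^{-1}\TT(\bar g_1).
\]
The Helton-Howe-Pincus formula \cite{HH} says that
$\det(e^Ae^Be^{-A}e^{-B})=e^{\tr(AB-BA)}$ for bounded $A,B$ with trace class
commutator. Take $A=\TT(\log g_2)$ and $B=-\TT(\overline{\log g_1})$. The
Fourier coefficients involved are real, because the moduli are even. We obtain
\[
\log\det\mathsf M^\delta=\tfrac12[\log|g_1|^2,\log|g_2|^2].
\]
As $\delta\downarrow0$ the right side tends to $-J_b$ by monotone
convergence. In the same way Carleson's formula gives
$\mathcal D(g_l)\to\mathcal D(f_l)$. Since $g_l\to f_l$ locally uniformly, it
follows that $\mathcal D(g_l-f_l)\to0$. Thus
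$\mathsf M^\delta-\mathsf M\to0$ in trace norm, which finishes the proof.
\end{pf}

\begin{Lem}\label{taub}
Let $h(x)=\min(x,1)+\log_+x$. As $T\to\infty$,
\[
\sum_jh((T/\nu_j)^b)=\frac{b^2T}{(b-1)\pi}-J_b+o(1).
\]
\end{Lem}

\begin{pf}
By Lemma \ref{weyl}, $q(x)=\#\{j:\nu_j\le x\}-x/\pi$ is bounded. Also
$q(x)=O(x)$ at $0$. Proposition \ref{det} and the assertion say,
respectively, that
\[
b\int_0^\infty\frac{q(Tx)}{1+x^b}\,\frac{dx}x\to-J_b,\qquad
b\int_0^\infty q(Tx)\min(1,x^{-b})\,\frac{dx}x\to-J_b .
\]
The functions $g\in L^1(dx/x)$ with $\int q(Tx)g(x)\,dx/x\to0$ form a closed
dilation-invariant subspace. By the first relation it contains
$(1+x^b)^{-1}-(1+(cx)^b)^{-1}$ for every $c>0$. The Mellin transforms
$\pi(1-c^{-z})/(b\sin(\pi z/b))$ of these functions have no common zero on
$i\R$. By Wiener's Tauberian theorem the subspace is all of $L^1(dx/x)$. In
particular it contains $\min(1,x^{-b})-(1+x^b)^{-1}$.
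\end{pf}

\begin{pf}[Proof of Theorem \ref{RL}]
Write $\theta_n=\Gamma(\beta)^2T^{-b}$, $y=2\log n+J_b$ and $T_0=\pi y/b$.
Lemma \ref{weyl} implies (\ref{RV}). It also gives
$2\log n=bT/\pi+O(\log T)$, so that $T-T_0=O(\log T)$. By (\ref{water}) and
Lemma \ref{taub},
\[
D_n=\theta_n\Big(\sum_jh(\lambda_j/\theta_n)-2\log n\Big)
=\Gamma(\beta)^2T^{-b}\Big(\frac{b^2T}{(b-1)\pi}-y\Big)+o(T^{-b}).
\]
As a function of $T$, the main term is stationary at $T_0$ and has second
derivative $O(T^{-b-1})$. So we may replace $T$ by $T_0$. Theorem \ref{main}
now yields
\[
e_{n,p}(X^\rho)^2=\Gamma(\beta)^2\Big(\frac b{\pi y}\Big)^b
\Big(\frac y{b-1}+\log\frac{2\log n}b+c_{b,p}+o(1)\Big).
\]
Substitute $y=2\log n+J_b$, expand, and take the square root.
\end{pf}

For $\rho=1/2$ we have $\nu_j=\pi(j-1/2)$. The sum in Proposition \ref{det}
is then $\log\cosh T$, so $J_2=\log2$.

\begin{Cor}
For Brownian motion in $L^2[0,1]$ and $p\in(0,\infty)$,
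\[
e_{n,p}(W)^2=\frac2{\pi^2\log n}
+\frac{\log\log n+C+(p-2)/3+o(1)}{\pi^2(\log n)^2},
\]
where $C=\log(2\pi/9)+\kappa_2-\log\kappa_2-2\gamma$.
\end{Cor}

\noindent{\bf Remark.} Quadrature gives $\kappa_2\approx0.706$ and
$C\approx-0.46$. No proof uses these values. Theorem \ref{RL} also covers the
fractionally integrated Brownian motions
$R_\delta W=X^{\delta+1/2}/\Gamma(1+\delta)$, $\delta>0$.

\section{Fluctuations of the quantization error}

From now on we assume (\ref{RV}). Limits refer to $n\to\infty$, estimates are
for large $n$, and dependence on $n$ is mostly suppressed. The letters $c,C$
denote positive constants independent of $n$. We divide $X$ by
$\sqrt{\theta_n}$, so that $\lambda_j$ now stands for $\lambda_j/\theta_n$.
Put
\[
m=\#\{j:\lambda_j>1-m_n^{-1/4}\},\qquad t_j=\min(1,1/\lambda_j),\qquad
r_j=1-t_j,
\]
\[
F=\sum_{j\ge1}\min(\lambda_j,1)Z_j^2,\qquad\ell=\log(m/2).
\]
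Sums over $j$ with no indicated range run over $j\le m$. By (\ref{water}),
$\prod_{j\le m}t_j^{-1/2}=n$.

The counting function of the original eigenvalues varies regularly at $0$
with index $-1/b$. Hence $m\sim m_n$, $1/\theta_n\le m^C$, and the empirical
law of $t_1,\dots,t_m$ tends to
\[
\mu(dt)=b^{-1}t^{1/b-1}\,dt\quad\mbox{on }[0,1].
\]
In particular at least $cm$ of the $r_j$ exceed $1/2$. By Karamata's theorem
(see \cite{BGT}),
\begin{equation}\label{EF}
\E F=D_n/\theta_n\sim\frac{bm}{b-1},\qquad\Var F\sim\frac{4bm}{2b-1}.
\end{equation}

For $a\in H$ and finite $\alpha\subset H$ define $S_a$ and $S_\alpha$ by
\begin{equation}\label{S}
\|X-a\|^2=F+\ell+2S_a,\qquad S_\alpha=\min_{a\in\alpha}S_a .
\end{equation}
The next lemma reduces Theorem \ref{main} to the study of $\E S_\alpha$.

\begin{Lem}\label{mom}
If the random variables $S=S_n$ are bounded in every $L^k(\P)$, $k<\infty$,
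then
\[
\big(\E(F+\ell+2S)_+^{p/2}\big)^{2/p}
=\E F+\ell+2\E S+(p-2)\frac{b-1}{2b-1}+o(1).
\]
\end{Lem}

\begin{pf}
Let $q=p/2$ and $y=(F-\E F+2S)/(\E F+\ell)$. All $L^k$-norms of $y$ are
$O(m^{-1/2})$. On the whole real line,
$|(1+y)_+^q-1-qy-\frac12q(q-1)y^2|\le C(|y|^3+|y|^{q+3})$. Hence
\[
(\E(1+y)_+^q)^{1/q}=1+\E y+\tfrac12(q-1)\E y^2+O(m^{-3/2}).
\]
Multiply by $\E F+\ell$ and use (\ref{EF}).
\end{pf}

Write $(f,g)$ and $\|f\|_\mu$ for the inner product and norm of $L^2(\mu)$.
We regard $1$, $t$ and $r=1-t$ as elements of this space, and set
$\bar r=(r,1)=b/(b+1)$. For continuous $f$ on $[0,1]$ let
\[
A_n(f)=(2m)^{-1/2}\sum f(t_j)(Z_j^2-1).
\]
These variables are bounded in every $L^k(\P)$. They converge jointly in law
to an isonormal process $A$ on $L^2(\mu)$. Define
\[
Pf=f-(f,t),\qquad\mathcal N(f)=\|f\|_\mu^2-\|rf\|_\mu^2-(f,t)^2 .
\]
The operator $P$ is invertible, with $P^{-1}f=f+(f,t)/\bar r$, and
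\begin{equation}\label{PN}
\|Pf\|_\mu^2-\mathcal N(f)=\|rf\|_\mu^2-2(f,t)(f,r).
\end{equation}

\begin{Lem}\label{kappa}
Equation (\ref{keq}) has a unique root $\kappa=\kappa_b$ in $(0,1)$. There is
a continuous function $v$ such that $w=Pv$ has norm one,
$\mathcal N(v)=1/\kappa$, and
\begin{equation}\label{Nle}
\mathcal N(f)\le\|Pf\|_\mu^2+(1/\kappa-1)(Pf,w)^2,\qquad f\in L^2(\mu).
\end{equation}
\end{Lem}

\begin{pf}
Let $\mathsf N$ be the bounded self-adjoint operator with
$(\mathsf NPf,Pf)=\mathcal N(f)$. The right side of (\ref{PN}) is nonnegative
on the hyperplane $(f,t)=0$. It is negative for $f=r^{-1}\1_{\{r>\delta\}}$
with small $\delta$, because $\|rf\|_\mu\le1$, $(f,r)\to1$ and
$(f,t)\to\infty$ as $\delta\to0$. So the spectrum of $\mathsf N$ in
$(1,\infty)$ consists of one simple eigenvalue $1/\kappa$. A unit eigenvector
$w=Pv$ satisfies (\ref{Nle}).

For $0<k<1$, the equation $k\mathsf NPv=Pv$ reads
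\[
(1-kt(2-t))\,v=x+yt,\qquad x=(v,t),\quad y=(v,1)-(1+k)x .
\]
In particular $v$ is continuous. A nonzero solution exists if and only if the
system $x=xI_1+yI_2$, $\;y+(1+k)x=xI_0+yI_1$ is singular. This is
(\ref{keq}).
\end{pf}

We shall show that the best asymptotic value of $\E S_\alpha$ is
$\Psi^*-\gamma$, where
\begin{equation}\label{Psistar}
\Psi^*=\tfrac12\big(\log(2\pi\bar r^2)+\kappa-\log\kappa\big).
\end{equation}
Both bounds use the following local limit lemma. Let $\phi$ and $\Phi$ be the
standard normal density and distribution function. For a Gaussian vector
$(\tilde V,\tilde U)$ with $\Var\tilde V>0$, we write
$\E[\delta_0(\tilde V)h(\tilde U)]$ for the density of $\tilde V$ at $0$
multiplied by $\E[h(\tilde U)\mid\tilde V=0]$.

\begin{Lem}\label{llt}
Let $V=\mathrm{const}+\sum(r_jG_j^2+\beta_jG_j)$, where the $G_j$ are
independent and standard normal. For a random variable $h$ and $y\in\R$ put
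\[
\langle h\rangle_y=\sqrt{m/2}\;\E\big[h\,e^{(V-y)/2};\,V\le y\big].
\]
{\rm(a)} $\langle1\rangle_y\le C$, uniformly in $y$, the $\beta_j$ and the
additive constant.

\noindent{\rm(b)} Suppose that $\sum\beta_j^2=O(m)$ and $y=o(\sqrt m)$. Let
$U$ be a vector of fixed dimension with components of the form
$\mathrm{const}+m^{-1/2}\sum(\alpha'_jG_j^2+\beta'_jG_j)$, where
$\max|\alpha'_j|=O(1)$ and $\sum\beta_j'^2=O(m)$. If the mean and covariance
of $(V/\sqrt{2m},U)$ tend to those of a Gaussian vector $(\tilde V,\tilde U)$,
then for bounded continuous $h$
\[
\langle h(U)\rangle_y\to\E[\delta_0(\tilde V)h(\tilde U)].
\]
If instead the norm of the mean tends to infinity, then
$\langle h(U)\rangle_y\to0$ for continuous $h$ with compact support.
\end{Lem}

\begin{pf}
For real $x,z$,
\begin{equation}\label{cf}
\E e^{i(xG_1^2+zG_1)}=(1-2ix)^{-1/2}\exp\Big(-\frac{z^2}{2(1-2ix)}\Big),
\end{equation}
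which has modulus at most $(1+4x^2)^{-1/4}$. Since $cm$ of the $r_j$ exceed
$1/2$, the characteristic function of $V/\sqrt{2m}$ at $\sigma$ is bounded by
$(1+c\sigma^2/m)^{-cm}\le(1+c'\sigma^2)^{-1}$. Hence $V$ has density at most
$C/\sqrt m$. This proves (a).

For (b) we may assume that the covariances converge. Let $(V^\circ,U^\circ)$
be the centered version of $(V/\sqrt{2m},U)$. Expanding the logarithm of
(\ref{cf}) shows that $\E e^{i(\sigma V^\circ+z\cdot U^\circ)}$ converges
pointwise to the corresponding Gaussian characteristic function. For fixed
$z$ the preceding bound still holds when $|\sigma|\ge C|z|$. By Fourier
inversion, the density $q_{n,z}$ of the complex measure
$\E[e^{iz\cdot U^\circ};V^\circ\in\cdot\,]$ converges uniformly to its
Gaussian counterpart, which is continuous and vanishes at infinity. Now
\[
\langle e^{iz\cdot U^\circ}\rangle_y=\frac12\int_{-\infty}^0e^{x/2}\,
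q_{n,z}\Big(\frac{x+y-\E V}{\sqrt{2m}}\Big)\,dx .
\]
If $\E V/\sqrt{2m}$ converges, L\'evy's continuity theorem gives weak
convergence of the finite measures
$\langle\1_{\{U^\circ\in\cdot\}}\rangle_y$. This proves the first assertion.
By tightness it also proves the second when $|\E U|\to\infty$. If
$|\E V|/\sqrt m\to\infty$, the total mass tends to zero. Passing to
subsequences covers all cases.
\end{pf}

We now apply an exponential change of measure to a single point $a\in H$. Put
\[
\hat a_j=\min(1,\lambda_j^{1/2})\langle a,u_j\rangle,\qquad
\Delta_a=\|a\|^2-\sum_{j\ge1}\hat a_j^2\ge0 .
\]
Let $\xi=(Z_j/\sqrt{t_j})_{j\le m}$ and $\hat a=(\hat a_j)_{j\le m}$. Then
$\|X-a\|^2-F=\Delta_a+V_a+V_a'$, where
\[
V_a=|\xi-\hat a|^2-\sum Z_j^2,\qquad
V_a'=\sum_{j>m}(\hat a_j^2-2\hat a_jZ_j).
\]
The choice of $m$ ensures that
\begin{equation}\label{tail}
\sum_{j>m}\hat a_j^2\le m^{1/4}\Delta_a .
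\end{equation}
Define $d\P_a=n\,e^{-(V_a+V'_a)/2}\,d\P$. This is the probability under which
$G_j=\xi_j-\hat a_j$ $(j\le m)$ and $Z_j-\hat a_j$ $(j>m)$ are independent
standard normal variables. Under $\P_a$,
\[
V_a=\sum\big(G_j^2-t_j(\hat a_j+G_j)^2\big)
\]
has the form required in Lemma \ref{llt} and is independent of $V'_a$. For
$h=h(\xi)\ge0$ and $s\in\R$ we get
\begin{equation}\label{tilt}
n\,\E[h;S_a\le s]=e^{s-\Delta_a/2}\,\E_a\langle h\rangle_y,\qquad
y=\ell+2s-\Delta_a-V'_a .
\end{equation}
Here $\langle h\rangle_y$ is computed under $\P_a$ with $V=V_a$, and the
outer expectation is over $V'_a$. In particular, for events $E$ determined by
$\xi$,
\begin{equation}\label{crude}
n\,\P(S_a\le s)\le Ce^{s-\Delta_a/2},\qquad
n\,\P(S_a\le s,\,E)\le e^s\sqrt m\;\P_a(E).
\end{equation}
Hence every $n$-quantizer satisfies
\begin{equation}\label{left}
\P(S_\alpha\le s)\le Ce^s,\qquad s\in\R .
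\end{equation}

\section{Asymptotically optimal random quantizers}

Let $\eta=(\eta_j)_{j\le m}$ be independent of $X$ with law $Q=N(0,I_m)$, and
set
\[
Y=\sum\sqrt{r_j/t_j}\;\eta_ju_j,\qquad
B_n(f)=(2m)^{-1/2}\sum f(t_j)(\eta_j^2-1).
\]
The law of $Y$ is Shannon's reproduction law. We reweight it as follows. Let
$B$ be isonormal on $L^2(\mu)$. A {\em weight} is a positive continuous
function $g(B)=g(B(f_1),\dots,B(f_k))$, with continuous $f_i$, such that
$\E g(B)=1$. It is {\em regular} if it is bounded above and away from zero.
For a regular weight let $Q_g$ be the probability proportional to
$g(B_n)\,dQ$. The random quantizer $\alpha(g)$ consists of the origin and
$n-1$ independent copies of $Y$ drawn with $\eta\sim Q_g$. In this section
expectations include the randomness of $\alpha(g)$.

\begin{Pro}\label{upper}
For each regular weight $g$, the variables $S_{\alpha(g)}$ are bounded in
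every $L^k(\P)$ and their means converge. Moreover
$\inf_g\lim_n\E S_{\alpha(g)}\le\Psi^*-\gamma$, the infimum being over regular
weights.
\end{Pro}

\begin{pf}
{\sc Step 1: the limit law.} We have
\[
V:=\|X-Y\|^2-F=\sum\big((Z_j-\sqrt{r_j}\,\eta_j)^2/t_j-Z_j^2\big).
\]
Given $Z$, the measure $ne^{-V/2}dQ$ is a probability. Under it
$\eta_j=\sqrt{r_j}Z_j+\sqrt{t_j}G_j$ with independent standard normal $G_j$,
and
\[
V=\sum(\varepsilon_j^2-Z_j^2),\qquad
\varepsilon_j=\sqrt{t_j}Z_j-\sqrt{r_j}G_j .
\]
In the notation of Lemma \ref{llt}, applied conditionally on $Z$,
\begin{equation}\label{Qg}
nQ_g(S_Y\le s)=(1+o(1))\,e^s\,\langle g(B_n)\rangle_{\ell+2s}.
\end{equation}

Under the joint law of $(Z,G)$, the variables $\eta_j$ and $\varepsilon_j$
are independent and standard normal. Put
$\zeta_n=(2m)^{-1/2}\sum(\varepsilon_j^2-1)$. Then $(A_n,B_n,\zeta_n)$ has a
centered Gaussian limit $(A,B,\zeta)$, and a computation of covariances gives
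\begin{equation}\label{model}
A(f)=B(rf)+(f,t)\zeta+A^\perp(f),\qquad\Var A^\perp(f)=\mathcal N(f),
\end{equation}
with $B$, $\zeta$, $A^\perp$ independent and $\Var\zeta=1$. The limit of
$V/\sqrt{2m}$ is $\tilde V=\zeta-A(1)$.

Given $Z$, the means of $V/\sqrt{2m}$ and $B_n(f_i)$ are $-A_n(r)$ and
$A_n(rf_i)$. Their covariances are averages of affine functions of the
$Z_j^2$ with bounded coefficients. These converge in probability to the
covariances of $\tilde V$ and the $B(f_i)$ given $A$. The hypotheses on the
coefficients in Lemma \ref{llt}(b) hold when $\sum Z_j^2\le2m$. By that lemma
and the extended continuous mapping theorem, (\ref{Qg}) converges in law to
$e^s\chi_g$, where
\[
\chi_g=\E[\delta_0(\tilde V)g(B)\mid A].
\]
The origin is negligible by (\ref{crude}). Hence
$\P(S_{\alpha(g)}>s)\to\E\exp(-e^s\chi_g)$, that is,
\begin{equation}\label{lim}
S_{\alpha(g)}\Longrightarrow\log\mathcal E-\log\chi_g,
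\end{equation}
where $\mathcal E$ is standard exponential and independent of $A$. The
variable $\chi_g$ is comparable to $\chi_1=c\exp(-c'A(r)^2)$, so its
logarithm is integrable.

\medskip
{\sc Step 2: moments.} The lower tail is controlled by (\ref{left}). For the
upper tail fix $Z$ with $\sum Z_j^2\le2m$. Since $V$ is convex in $\eta$, the
function $q(y)=nQ(V\le y)$ is log-concave by Pr\'ekopa's theorem. For
$\frac12\le\sigma\le2$, Gaussian integration gives
\begin{align*}
\Lambda(\sigma)&:=\log\int e^{-\sigma y/2}q(y)\,dy\\
&=\log\frac2\sigma+\frac12\sum\Big(\sigma Z_j^2-\log(t_j+\sigma r_j)
-\frac{\sigma Z_j^2}{t_j+\sigma r_j}\Big).
\end{align*}
It follows that $cm\le\Lambda''\le Cm$. The log-concave probability density
$q_\sigma(y)=e^{-\sigma y/2-\Lambda(\sigma)}q(y)$ has mean
$y_\sigma=-2\Lambda'(\sigma)$ and variance $4\Lambda''(\sigma)$. Also
$y_1=2-\sqrt{2m}\,A_n(r)$. By Jensen's inequality and the maximal entropy
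property of the normal law,
\[
q_\sigma(y_\sigma)\ge\exp\int q_\sigma\log q_\sigma\ge c/\sqrt m .
\]
Every $y$ with $|y-y_1|\le cm$ equals $y_\sigma$ for some $\sigma$ with
$|\sigma-1|\le C|y-y_1|/m$. Convexity gives
$\Lambda(\sigma)\ge\log2-(\sigma-1)y_1/2$. For such $y$, therefore,
\[
q(y)\ge cm^{-1/2}\exp\big(y/2-C(y-y_1)^2/m\big).
\]
Consequently, for a small constant $c_0$, we have $q(\ell+2s)\ge ce^{s/2}$
whenever $0\le s\le c_0m$ and $A_n(r)^2\le c_0s$. Since $Q_g\ge cQ$,
Bernstein's inequality gives, for $0\le s\le c_0m$,
\[
\P(S_{\alpha(g)}>s)\le e^{-ce^{s/2}}+\P(A_n(r)^2>c_0s)
+\P\Big(\sum Z_j^2>2m\Big)\le Ce^{-cs}.
\]
The event $S_{\alpha(g)}>c_0m$ thus has exponentially small probability. On
it we use $0\in\alpha(g)$, which gives $S_{\alpha(g)}\le\|X\|^2$. Each
$L^k$-norm of the rescaled $\|X\|^2$ is $O(1/\theta_n)=O(m^C)$. So
$S_{\alpha(g)}$ is bounded in every $L^k(\P)$, and (\ref{lim}) yields
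\[
\E S_{\alpha(g)}\to-\gamma-\E\log\chi_g .
\]

\medskip
{\sc Step 3: choice of the weight.} We must show
$\inf_g(-\E\log\chi_g)\le\Psi^*$. Here we may allow all weights. Indeed,
replace $g$ by the normalization of $\min(g+\delta,L)$, let $L\to\infty$ by
monotone convergence, and then let $\delta\to0$.

Let $\mathsf K$ be a symmetric finite rank operator on $L^2(\mu)$ whose range
consists of continuous functions, with $I+\mathsf K$ positive definite. Let
$g=g_{\mathsf K}$ be the Gaussian likelihood ratio under which $B$ is centered
with covariance $I+\mathsf K$. Under the reweighted measure, (\ref{model})
shows that $\omega(f)=A(f)-(f,t)\zeta$ is a centered Gaussian process
independent of $\zeta$. By (\ref{PN}), the covariance operator $\Sigma$ of
$A'=\omega\circ P^{-1}$ satisfies
\begin{equation}\label{Sigma}
(\Sigma Pf,Pf)=\|Pf\|_\mu^2+2(f,t)(f,r)+(\mathsf K(rf),rf).
\end{equation}
We have $\tilde V=\bar r\zeta-\omega(1)$. When $\tilde V=0$ this forces
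$A=A'$ and $\zeta=A'(1)$. Integrating first over $\zeta$, we obtain for
bounded continuous cylinder functions $h$
\[
\E[\chi_gh(A)]=\bar r^{-1}\,\E[g(B)\,\phi(A'(1))\,h(A')].
\]
The operator $\Sigma-I$ has finite rank. If $\Sigma$ is positive definite, it
follows that $\chi_g=\bar r^{-1}\phi(A(1))\,g_{\Sigma-I}(A)$, and so
\begin{equation}\label{value}
-2\E\log\chi_g=\log(2\pi\bar r^2)+1+\tr(\log\Sigma+\Sigma^{-1}-I).
\end{equation}
For $\Sigma^*=I+(1/\kappa-1)\,w\otimes w$ the right side equals $2\Psi^*$.

To approach $\Sigma^*$, define the symmetric operator $\mathsf K_0$ by
\[
(\mathsf K_0f,f)=(1/\kappa-1)(Pf,w)^2-2(f,t)(f,r).
\]
Its range lies in the span of $1,t,w$. By (\ref{PN}) and (\ref{Nle}),
$(\mathsf K_0f,f)\ge-\|rf\|_\mu^2$. For $\delta>0$ take
$\mathsf K=(r+\delta)^{-1}\mathsf K_0(r+\delta)^{-1}$. Then
$\mathsf K\ge-(1+\delta)^{-2}I$, so $\mathsf K$ is admissible. As
$\delta\to0$ we have $r\mathsf Kr\to\mathsf K_0$ in norm. By (\ref{Sigma}),
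$\Sigma\to\Sigma^*$ in norm, while the rank of $\Sigma-I$ stays bounded.
Hence (\ref{value}) tends to $2\Psi^*$.
\end{pf}

\noindent{\bf Remark.} The choice $\mathsf K=0$ gives the classical Gaussian
random quantizer, which already attains the term $\theta_n\log m_n$. For
$b=2$, numerical evaluation of (\ref{value}) shows that its constant exceeds
$c_{2,p}$ by about $0.20$.

\section{The lower bound}

With $v,w$ as in Lemma \ref{kappa}, put $U=(A_n(1),A_n(w),A_n(tv^2))$ and
\[
\Psi(x)=\frac12\Big(\log\frac{2\pi\bar r^2}\kappa+x_1^2-(1-\kappa)x_2^2\Big),
\qquad x\in\R^3 .
\]
Then $\E\Psi(U)\to\Psi^*$. The third component of $U$ serves only to exclude
atypical points $a$.

\begin{Pro}\label{lower}
For every sequence of $n$-quantizers $\alpha=\alpha_n$ and every $s\in\R$,
\[
\liminf_{n\to\infty}\P(S_\alpha>\Psi(U)+s)\ge\exp(-e^s).
\]
\end{Pro}

The proof needs two lemmas. The first bounds the contribution of one point.

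\begin{Lem}\label{first}
For all $s\in\R$ and $L>0$,
\[
\limsup_{n\to\infty}\;\sup_{a\in H}\;
n\,\P(S_a\le\Psi(U)+s,\ |U|\le L)\le e^s .
\]
\end{Lem}

\begin{pf}
Consider points $a=a_n$ and a subsequence along which the expression has a
positive, possibly infinite, limit. We pass to further subsequences freely.
The function $\Psi$ is bounded on the ball of radius $L$, so $\Delta_a$ is
bounded by (\ref{crude}). By (\ref{tail}), the variable $y$ in (\ref{tilt})
is then $o(\sqrt m)$ in $\P_a$-probability.

Under $\P_a$, the variable $Z_j^2-1=t_j(\hat a_j+G_j)^2-1$ has mean
$t_j\hat a_j^2-r_j$ and variance $2t_j^2+4t_j^2\hat a_j^2$. If
$\sum t_j\hat a_j^2>2m$, Chebyshev's inequality gives
$\P_a(|A_n(1)|\le L)=O(1/m)$, and the limit would be zero by (\ref{crude}).
So $\sum t_j\hat a_j^2\le2m$, and Lemma \ref{llt}(b) applies to $(V_a,U)$.
Part (a) allows us to average its conclusions over $y$. The means of
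$(V_a/\sqrt{2m},U)$ must be bounded, since otherwise the limit would again be
zero. We may thus assume that means and covariances converge to those of a
Gaussian vector $(\tilde V,\tilde U)$. Apply (\ref{tilt}) to each member of a
continuous partition of unity on the ball, and let the mesh tend to zero.
This bounds the limit by
\[
e^s\,\E[\delta_0(\tilde V)e^{\Psi(\tilde U)}].
\]

We have $V_a/\sqrt{2m}+A_n(1)=(2m)^{-1/2}\sum(G_j^2-1)$. The covariance of
this variable with $A_n(f)$ tends to $(f,t)$. Also $A_n(v)=U_2+(v,t)U_1$.
Hence $\zeta=\tilde V+\tilde U_1$ is standard normal and independent of the
pair
\[
\omega_1=\tilde U_1-(1,t)\zeta,\qquad
\omega_2=\tilde U_2+(v,t)(\tilde U_1-\zeta).
\]
Since $\E_aU_3$ is bounded,
$m^{-1}\sum t_jv(t_j)^2(t_j\hat a_j^2-r_j)\to0$. It follows that
\[
\Var_aA_n(v)=\frac1m\sum v(t_j)^2(t_j^2+2t_j^2\hat a_j^2)
\to\int v^2(1-r^2)\,d\mu .
\]
Thus $\Var\omega_2=\mathcal N(v)=1/\kappa$.

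Now $\tilde V=\bar r\zeta-\omega_1$. When $\tilde V=0$ we have
$\tilde U_1=\zeta=\omega_1/\bar r$ and $\tilde U_2=\omega_2$. Integration over
$\zeta$ produces the factor $\bar r^{-1}\phi(\omega_1/\bar r)$, which cancels
the dependence of $e^\Psi$ on $\omega_1$. Therefore
\[
\E[\delta_0(\tilde V)e^{\Psi(\tilde U)}]
=\kappa^{-1/2}\,\E e^{-(1-\kappa)\omega_2^2/2}
\le\kappa^{-1/2}\Big(1+\frac{1-\kappa}\kappa\Big)^{-1/2}=1,
\]
whatever the mean of $\omega_2$.
\end{pf}

A union bound would now give $1-e^s$ in Proposition \ref{lower}. The second
lemma improves this to $\exp(-e^s)$.

\begin{Lem}\label{half}
There are constants $\vartheta(\tau)$, $\tau\ge2$, tending to $1$ as
$\tau\to\infty$, with the following property. Let $N$ be a standard normal
vector in any finite dimension. For finitely many unit vectors $\mathbf n_i$
and numbers $\tau_i\ge\tau$,
\[
\P(N\cdot\mathbf n_i<\tau_i\mbox{ for all }i)\ge
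\exp\Big(-\vartheta(\tau)\sum_i\P(N\cdot\mathbf n_i\ge\tau_i)\Big).
\]
\end{Lem}

\begin{pf}
After removing redundant constraints we may assume that the $\mathbf n_i$ are
distinct. Let $E$ be the event on the left. Its probability is continuously
differentiable in $(\tau_i)$. Let $q_i$ be the density of $N\cdot\mathbf n_i$
given $E$, on $(-\infty,\tau_i]$, and let $\beta_i$ be its mean. Then
\[
h_i:=q_i(\tau_i)=\partial_{\tau_i}\log\P(E).
\]
The divergence theorem gives $\E[N\mid E]=-\sum_ih_i\mathbf n_i$. Hence
\begin{equation}\label{bary}
\sum_ih_i\beta_i=-|\E[N\mid E]|^2\le0 .
\end{equation}
We claim that
\begin{equation}\label{oned}
h_i(1-\tau_i\beta_i)\le\vartheta(\tau)\phi(\tau_i),\qquad
\vartheta(\tau):=\sup_{x\ge\tau}\frac{e^{2x\phi(x-1)}}{\Phi(x-1)} .
\end{equation}

Assume $h_i>0$ and choose $y$ with $\phi(y)/\Phi(y)=h_i$. The density
$q(x)=\phi(x-\tau_i+y)/\Phi(y)$ on $(-\infty,\tau_i]$ takes the value $h_i$ at
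$\tau_i$ and has mean $\tau_i-y-h_i$. By Pr\'ekopa's theorem $q_i/\phi$ is
log-concave, and hence so is $q_i/q$. The set $\{q_i\ge q\}$ is therefore an
interval with right end $\tau_i$. This implies $\beta_i\ge\tau_i-y-h_i$.

If $y+h_i\le\tau_i-1/\tau_i$, the left side of (\ref{oned}) is nonpositive.
Otherwise $y>\tau_i-1$, because $y+\phi(y)/\Phi(y)$ is increasing and
$\phi/\Phi<1/2$ on $[1,\infty)$. Then $h_i\le2\phi(\tau_i-1)$ and
\[
h_i(1-\tau_i\beta_i)\le\frac{\phi(y)}{\Phi(y)}\,e^{\tau_i(y+h_i-\tau_i)}
\le\phi(\tau_i)\,\frac{e^{\tau_ih_i}}{\Phi(y)} .
\]
This proves (\ref{oned}).

By (\ref{bary}) and (\ref{oned}),
$\sum_ih_i/\tau_i\le\vartheta(\tau)\sum_i\phi(\tau_i)/\tau_i$. Apply this to
the thresholds $\tau_i(x)=(\tau_i^2+2x)^{1/2}$ and the corresponding events
$E_x$. Since $\tau_i'(x)=1/\tau_i(x)$, we obtain
\[
\frac d{dx}\log\P(E_x)\le\vartheta(\tau)\,\frac d{dx}\sum_i\Phi(\tau_i(x)).
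\]
Integrate over $x\in(0,\infty)$.
\end{pf}

\begin{pf}[Proof of Proposition \ref{lower}]
{\sc Step 1: balls become half-spaces.} Let $\varepsilon=m^{-3/8}$. Realize
$\xi$ as $\xi^0+\varepsilon N$, where $N\sim N(0,I_m)$ and
$\xi^0_j\sim N(0,1/t_j-\varepsilon^2)$. All these coordinates are independent
of each other and of $(Z_j)_{j>m}$. Let $\mathcal F$ be generated by $\xi^0$
and $(Z_j)_{j>m}$. A superscript $0$ indicates that $\xi$ is replaced by
$\xi^0$. The relative entropy between the laws of $\xi^0$ and $\xi$ is
$O(m\varepsilon^4)$, so their total variation distance tends to zero.

Write $r\xi=(r_j\xi_j)_{j\le m}$ and
$d=\frac12\varepsilon^2\sum r_j\sim\frac12\bar rm^{1/4}$. Expanding $V_a$
gives $S_a=\tilde S_a+R$, where
\[
\tilde S_a=S_a^0+d-\varepsilon N\cdot(\hat a-r\xi^0),\qquad
R=\tfrac12\varepsilon^2\sum r_j(N_j^2-1).
\]
The remainder $R$ does not depend on $a$ and tends to zero in probability.
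Moreover
\[
A_n(f)-A_n^0(f)=(2m)^{-1/2}\sum f(t_j)\,t_j
(2\varepsilon\xi_j^0N_j+\varepsilon^2N_j^2).
\]
Fix $L,\delta>0$ and $\tau\ge2$. Put $M=\sup_{|x|\le L}|\Psi(x)|+|s|+\delta$
and
\[
\Omega_0=\Big\{|U^0|\le L,\ \sum t_j(\xi_j^0)^2\le2m\Big\},\qquad
E_a=\{\tilde S_a\le\Psi(U^0)+s+\delta\}.
\]
Given $\mathcal F$, the event $E_a$ is the half-space
$\{N\cdot\mathbf n_a\ge\tau_a\}$, where
\[
\mathbf n_a=\frac{\hat a-r\xi^0}{|\hat a-r\xi^0|},\qquad
\sigma_a=\varepsilon|\hat a-r\xi^0|,\qquad
\tau_a=\frac{S_a^0+d-\Psi(U^0)-s-\delta}{\sigma_a}.
\]
Here $\sigma_a>0$ almost surely. Let
$\alpha'=\{a\in\alpha:\tau_a\le m^{1/4}\}$ and
\[
\Omega_1=\{|U-U^0|\le1,\ |R|+|\Psi(U)-\Psi(U^0)|\le\delta\}.
\]
Uniformly on $\Omega_0$ and in $a\in\alpha'$,
\begin{equation}\label{Om1}
\P(\Omega_1\mid\mathcal F)\to1,\qquad\P(\Omega_1\mid\mathcal F,E_a)\to1 .
\end{equation}
Indeed, given $\mathcal F$ and $E_a$, we can write $N=N'+\nu\,\mathbf n_a$
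with $N'$ standard normal and $\E\nu^2=O(\sqrt m)$. The formulas above then
bound the conditional mean of $|R|$ by $C\varepsilon^2\sqrt m$, and that of
$|U-U^0|$ by $C(\varepsilon m^{1/4}+\varepsilon^2\sqrt m)$. Both bounds tend
to zero. The first relation in (\ref{Om1}) is the case $\nu=0$.

\medskip
{\sc Step 2: the half-spaces are far from the origin.} We show that
\begin{equation}\label{far}
\P\big(\Omega_0,\ \min_{a\in\alpha}\tau_a<\tau\big)\to0 .
\end{equation}
Suppose that $\Omega_0$ occurs and $\tau_a<\tau$. If $\sigma_a\le m^{1/8}$,
then $S^0_\alpha\le M+\tau m^{1/8}-d$, and this bound tends to $-\infty$. By
(\ref{left}) and the total variation estimate, this case has probability
$o(1)$. If $\sigma_a>m^{1/8}$, then with conditional probability at least
$1-\Phi(\tau+1)$ we have
\[
S_\alpha-R\le\tilde S_a\le M-m^{1/8}.
\]
But $\P(S_\alpha-R\le M-m^{1/8})\to0$ by (\ref{left}). So the second case
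also has probability $o(1)$.

\medskip
{\sc Step 3: avoiding the half-spaces.} Let
$\Pi=\1_{\Omega_0}\sum_{a\in\alpha'}\P(E_a\mid\mathcal F)$. By (\ref{Om1}) and
Lemma \ref{first},
\[
(1-o(1))\,\E\Pi\le\sum_{a\in\alpha}\P(S_a\le\Psi(U)+s+2\delta,\ |U|\le L+1)
\le e^{s+2\delta}+o(1).
\]
Apply Lemma \ref{half} conditionally on $\mathcal F$. With (\ref{far}) and
Jensen's inequality this gives
\begin{equation}\label{avoid}
\P\Big(\Omega_0\setminus\bigcup_{a\in\alpha'}E_a\Big)\ge
\exp(-\vartheta(\tau)e^{s+2\delta})-\P(\Omega_0^c)-o(1).
\end{equation}

\medskip
{\sc Step 4: points outside $\alpha'$ are negligible.} Let $a^*$ be a point
of $\alpha$ nearest to $X$, chosen as a function of $X$. On the event
\[
\Omega_2=\Omega_0\cap\Omega_1\cap\{S_\alpha\le\Psi(U)+s\}
\]
we have $S_{a^*}\le M$, and $E_{a^*}$ occurs. In particular
$\tau_{a^*}\le N\cdot\mathbf n_{a^*}$. We show that $a^*\in\alpha'$ on
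$\Omega_2$, up to probability $o(1)$.

Under $\P_a$ the vector $\hat a-r\xi$ is a translate of $-(r_jG_j)_{j\le m}$.
The inequalities of Anderson and Chebyshev give
$\P_a(|\hat a-r\xi|^2\le\frac12\sum r_j^2)=O(1/m)$, uniformly in $a$. Sum the
second bound in (\ref{crude}) over $a\in\alpha$. It follows that on
$\Omega_2$, up to probability $O(m^{-1/2})$, the vector $z=\hat a^*-r\xi$
satisfies $|z|\ge c\sqrt m$. Since $\hat a^*-r\xi^0=z+\varepsilon rN$,
\[
N\cdot\mathbf n_{a^*}\le\frac{N\cdot z}{|z|}+\frac{2\varepsilon|N|^2}{|z|}.
\]
Given $X$, the vector $z$ is fixed, and $N$ is Gaussian with mean
$(\varepsilon t_j\xi_j)_{j\le m}$ and covariance at most $I_m$. Both terms on
the right are therefore $O(\varepsilon\sqrt m)=O(m^{1/8})$ in probability.
Hence $\P(\Omega_2,\ a^*\notin\alpha')\to0$.

Thus, up to probability $o(1)$, the event in (\ref{avoid}) implies
$S_\alpha>\Psi(U)+s$. Let $n\to\infty$, and then $L,\tau\to\infty$ and
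$\delta\to0$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Let $\alpha=\alpha_n$ be any $n$-quantizers and put
$S=\min(S_\alpha,\Psi(U)+L)$. By (\ref{left}), $S$ is bounded in every
$L^k(\P)$. Proposition \ref{lower} then gives
\[
\liminf\E S\ge\Psi^*+\E\min(\log\mathcal E,L).
\]
The right side tends to $\Psi^*-\gamma$ as $L\to\infty$. Return to the
original scale of $X$. By (\ref{S}) and Lemma \ref{mom},
\[
\frac{e_{n,p}(X)^2}{\theta_n}\ge\frac{D_n}{\theta_n}+\log\frac m2
+2\Psi^*-2\gamma+(p-2)\frac{b-1}{2b-1}+o(1).
\]
The reverse inequality follows from Proposition \ref{upper} and Lemma
\ref{mom}, because some realization of $\alpha(g)$ is at least as good as the
average. By (\ref{Psistar}) and $m\sim m_n$, the right side equals
$D_n/\theta_n+\log m_n+c_{b,p}+o(1)$.
\end{pf}

The proof also describes the random error of optimal quantizers.

\begin{Cor}
Assume (\ref{RV}). Let $\alpha_n$ be $n$-quantizers which attain the
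expansion of Theorem \ref{main} for some $p$. Then $S_{\alpha_n}-\Psi(U)$
converges in law to the logarithm of a standard exponential variable.
\end{Cor}

\begin{pf}
Let $\Xi$ be a subsequential limit in law on $(-\infty,\infty]$. By
Proposition \ref{lower} it dominates $\log\mathcal E$ stochastically. By
Lemma \ref{mom} and the assumption, $\E\min(\Xi,L)\le-\gamma$ for every $L$.
Since $\E\log\mathcal E=-\gamma$, the two laws coincide.
\end{pf}

Our arguments do not cover the boundary case $b=1$, and they give no rate for
the $o(1)$ term. The quantizers of Section 4 are random. We do not know an
explicit construction which attains the constant $c_{b,p}$.

\end{document}
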